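# Reading a Damaged Rosetta Stone: Dimension-Free Robust Identifiability for Multi-View Nonlinear ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for multi-view nonlinear ICA assume that the model holds exactly and that learning reaches an exact optimum. We prove that a constant error *per source* can be tolerated in both. Suppose that data with $D$ sources are within Kullback–Leibler divergence $\delta D$ of the model, and that two encoders come within $\delta D$ of the optimum of an information-theoretic objective. Then all but $\varepsilon D$ of the corrupted sources can each be read from a single learned component, with the same index in both views. The tolerance $\delta$ does not depend on $D$, the mixing or the encoders, and these maps need only be measurable. Decoding uses at most $\varepsilon D$ nats of side information. Some side information is necessary in general, but none is needed if the model is exact and each learned component carries bounded information. Among regular component laws, the guarantee holds exactly when no component itself splits into two independent ones. It covers bounded sources under additive Gaussian noise.

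## 1 INTRODUCTION

Let two views of independent sources $s_1,\dots,s_D$ be generated as

$$x_k=f_k(z_k),\qquad z_{ki}=g_{ki}(s_i,n_{ki}),\qquad k=1,2,\tag{1}$$

where all sources and noises are independent and the mixing functions $f_k$ are unknown and invertible. A single view does not determine the mixing [11]. Gresele et al. [6] showed that two views do, under smoothness and a condition called Sufficiently Distinct Views (SDV). They compared the task to deciphering a Rosetta Stone written in two unknown languages.

Their theorem concerns an exact optimum on data that follow the model exactly. A trained model falls short in both respects, and its losses add up over dimensions. If each source contributes a small error, the total error is proportional to $D$. At this scale the data and the model can be almost mutually singular, and there is no identity between log-densities left to differentiate. Exact identifiability therefore leaves open whether a model that loses a small constant per source could scramble all of the sources.

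The main contribution of this paper is to rule this out. To our knowledge, it gives the first recovery guarantee for multi-view nonlinear ICA that tolerates errors proportional to the dimension, uniformly over mixing functions and encoders.

The proof translates repeatedly from one view to the other and back. After many round trips, the information that survives is carried by a few canonical functions of each source. Counting this information shows that these functions are additive across any nearly independent division of the learned code. We then show that additivity forces each source to lie on one side of the division.

Section 2 defines the model and the objective, and Section 3 states the results. Sections 4 and 5 discuss related work and limitations. Proofs are in the appendices.

## 2 NONLINEAR ICA WITH APPROXIMATE LEARNING

In model (1) the pairs $(z_{1i},z_{2i})$ are independent. We call their laws $P_i$ *component laws*. Each $z_{ki}$ takes values in a space $\mathcal Z$, and all spaces are standard Borel.

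**Definition 1.** A set $\mathcal P$ of component laws is *regular* if it is compact in total variation and there are $C<\infty$ and $\rho<1$ such that every $P\in\mathcal P$ satisfies the following.

- **(R1)** $P$ has a density $p$ with respect to the product of its marginals $P^1,P^2$. Almost everywhere, $\int p(a,b)^2P^2(db)\le C$ and $\int p(a,b)^2P^1(da)\le C$.
- **(R2)** Its maximal correlation lies in $(0,\rho]$.
- **(R3)** The maps $a\mapsto p(a,\cdot)$ and $b\mapsto p(\cdot,b)$ are injective outside null sets.

Conditions (R1) and (R2) require noise between the views. Condition (R3) says that different latent values predict the other view differently. It can be arranged by passing to minimal sufficient statistics.

**Definition 2.** A *factorization* of a pair $(a,b)$ consists of invertible recodings $a\leftrightarrow(a^1,a^2)$ and $b\leftrightarrow(b^1,b^2)$, modulo null sets, with $(a^1,b^1)$ independent of $(a^2,b^2)$. The law of $(a,b)$ is *prime* if, in every factorization, one of the two pairs is constant.

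A *model over $\mathcal P$* is the law $M$ of views $x_k=f_k(z_k,\omega_k)$, where the pairs $(z_{1i},z_{2i})$ are independent with laws in $\mathcal P$. The optional nuisance variables $\omega_1,\omega_2$ are independent of each other and of the latents. We require only that $z_k$ be a measurable function of $x_k$. The data may follow another law $\mu$, under which $z_k$ is defined by the same function.

*Encoders* are measurable maps $h_k=(h_{k1},\dots,h_{km})$ of $x_k$. The number $m$ and the ranges of the components are arbitrary. Their loss under $\mu$ is

$$\mathcal L=I(x_1;x_2)-\sum_{j=1}^m I(h_{1j};h_{2j})+\mathrm{TC}(h_1)+\mathrm{TC}(h_2),\tag{2}$$

where TC is total correlation, the divergence of a joint law from the product of its marginals. The first term does not depend on the encoders. The sum rewards matched components, like the additive contrastive critic of [6]. The last two terms penalize dependence within each view.

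There is also a likelihood interpretation. Let $M_h$ draw the pairs $(h_{1j},h_{2j})$ independently from their laws $Q_j$, and then draw each view from its conditional law given its own code. The chain rule gives

$$\mathcal L=\mathrm{KL}(\mu\|M_h)=I(x_1;x_2)-I(h_1;h_2)+\mathrm{TC}\big((h_{1j},h_{2j})_j\big).\tag{3}$$

Here codes are recorded together with views, so choices on null sets do not matter. When $\mu=M$, the true latents have zero loss.

## 3 ROBUST IDENTIFIABILITY WITH TWO VIEWS

We treat three settings in turn: misspecified data, well-specified data, and additive noise. Recovery is measured through a *quantizer* $q$, meaning any measurable map from $\mathcal Z$ to a finite set. It may be as fine as desired.

### 3.1 MISSPECIFIED DATA

**Theorem 1.** *Let $\mathcal P$ be a regular set of prime laws, $q$ a quantizer and $\varepsilon>0$. There is $\delta=\delta(\mathcal P,q,\varepsilon)>0$ with the following property. Take any $D$, any model $M$ over $\mathcal P$ with $D$ components, any data law $\mu$ and any encoders, such that*

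$$\mathrm{KL}(\mu\|M)\le\delta D,\qquad \mathcal L\le\delta D.$$

*Then there are a random variable $W$ with $I(W;x_1,x_2)\le\varepsilon D$, an assignment $J:[D]\to[m]$ determined by $W$, and decoders $\varphi_{ki}$ with*

$$\frac1D\sum_{i=1}^D\sum_{k=1}^2\Pr\big[\varphi_{ki}(h_{k,J(i)}(x_k),W)\ne q(z_{ki})\big]\le\varepsilon.\tag{4}$$

Appendices A–D contain the proof.

The same $J$ serves both views, so the learned representations are aligned. The side information amounts to $\varepsilon$ nats per source and cannot itself reveal a typical source. Several sources may share a learned component, since (2) does not penalize merging them.

### 3.2 WELL-SPECIFIED DATA

Write $I(P)$ for the mutual information of a component law, and put $I_{\min}=\min_{\mathcal P}I(P)>0$.

**Theorem 2.** *In Theorem 1, suppose also that $\mu=M$ and that $I(h_{1j};h_{2j})\le I_{\max}$ for all $j$. Allow $\delta$ to depend on $I_{\max}$. Then (4) holds without $W$, for a deterministic $J$, and*

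$$\sum_{j=1}^m\Big|I(h_{1j};h_{2j})-\sum_{i:J(i)=j}I(P_i)\Big|\le\varepsilon D.\tag{5}$$

*In particular, if $I_{\max}<2I_{\min}$, at most $\varepsilon D/(I_{\min}-I_{\max}/2)$ sources share their learned component with another source.*

The proof is in Appendix E. The last statement is the approximate form of recovery up to permutation and component-wise transformations.

### 3.3 ADDITIVE NOISE

**Corollary 3.** *Let $z_{ki}=s_i+n_{ki}$. Let the $s_i$ have arbitrary laws on $[-1,1]$ with variances at least $v>0$, and let the noises be centered Gaussians with standard deviations in $[\sigma_-,\sigma_+]\subset(0,\infty)$. Then Theorems 1 and 2 apply, and $\delta$ depends on these laws only through $v,\sigma_-,\sigma_+$.*

*They also apply if $z_{1i}=s_i$, the source laws additionally lie in a set compact in total variation, and the second view has additive logistic noise of a fixed scale. In that case the sources themselves are recovered.*

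The proof is in Appendix F. Additive Gaussian noise is the example given in [6, Appendix C] of a corruption that violates SDV.

### 3.4 WHICH ASSUMPTIONS ARE NEEDED

**Proposition 4.**

1. *The conclusion of Theorem 1 fails, for some $q$ and $\varepsilon$, for every regular set containing a non-prime law.*
2. *Neither (R1) nor the upper bound in (R2) can simply be omitted.*
3. *Side information cannot be removed if either additional hypothesis of Theorem 2 is omitted.*

The examples are in Appendix F.

## 4 RELATED WORK

### 4.1 EXACT IDENTIFIABILITY

The closest result is that of Gresele et al. [6], which builds on temporal and auxiliary-variable methods [10, 12]. Later work covers structured noisy sources [8], shared content up to an arbitrary bijection [21], and subspaces learned by nonlinear CCA [9]. These results assume a correctly specified model. Our assumptions on component laws are not comparable with SDV, and our objective includes independence penalties that [6] does not use.

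### 4.2 APPROXIMATE IDENTIFIABILITY

Buchholz and Schölkopf [2] prove robustness for mixing functions close to local isometries. Nelson et al. [19] obtain bounds in terms of local bi-Lipschitz constants and the dimension. Lyu and Fu [16] give a finite-sample analysis under smoothness assumptions. Theorem 1 restricts neither the geometry of the mixing nor the dimension. Nielsen et al. [20] show that, in other identifiable model families, small KL divergence need not imply similar representations.

### 4.3 CORRELATED SOURCES

Marton [17] and Matveev and Portegies [18] ask when two discrete pairs can be recoded into each other. Our question concerns the form of the recoding itself, and nothing is assumed about the law of the learned pairs.

Several ingredients of the proof are borrowed:

- The use of spectral quantities as obstructions to recoding goes back to Witsenhausen [22] and to Marton's work on isomorphy.
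- The scarcity of information common to two views is due to Gács and Körner [5]. Conditional copies are a standard device [23].
- Lemma 6 is a form of the wringing method of Dueck [3] and Ahlswede [1].
- Appendix C.4 replaces, for bounded variables, the Darmois–Skitovich step of linear independent subspace analysis [7].
- Our use of the Friedgut–Kalai–Naor theorem follows Kalai's approach to Arrow's theorem [14].

## 5 DISCUSSION AND CONCLUSION

Two noisy views protect the sources against a constant rate of misspecification and optimization error. A sufficiently small loss per source certifies recovery of most sources in every dimension.

The result has three limitations. The proof uses a limit argument and gives no explicit value of $\delta$. Condition (R1) excludes some unbounded non-Gaussian sources along with the Gaussian ones. Finally, we do not address how to find encoders of small loss efficiently.

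# APPENDIX

## A THE LIMIT SPACE

Write $n=D$, $(A,B)=(x_1,x_2)$, $(X,Y)=(z_1,z_2)$ and $(U,V)=(h_1(A),h_2(B))$. If either theorem failed, there would be a sequence of counterexamples with

$$\mathrm{KL}(\mu\|M)+\mathrm{KL}(\mu\|M_h)=o(n).$$

Fix any sequence satisfying this bound and suppress its index. All limits and $o(\cdot)$ terms are taken along a nonprincipal ultrafilter. We do not need $n\to\infty$.

We often use the *diagonal principle*. If a quantity has limit $a_r$ for each fixed $r$, and $a_r\to a$, then it has limit $a$ when $r$ grows slowly enough along the sequence. Countably many such requirements can be met together.

### A.1 STRINGS AND THEIR σ-FIELDS

A *string* is a family $R=(R_i)_{i\le n}$ of random variables, bounded uniformly along the sequence. We regard it as a function of the sample and of a uniform index $i$.

The Loeb construction [15] gives a probability space on which every string has a limit, also written $R$, with $\mathbb ER=\lim\frac1n\sum_i\mathbb ER_i$. Sums and products pass to the limit. Limits of strings that are functions of a given variable are exactly the bounded functions measurable for a σ-field, and conditional expectations pass to the limit. Norms and inner products refer to $L^2$ of this space. We write $\mathsf H,\mathsf I$ for entropy and information there, and $H,I$ for those of whole strings before the limit.

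Call $W$ *small* if it is a discrete function of $(A,B)$ with $H(W)=o(n)$. For a variable $\Theta$, let $[\Theta]$ be the σ-field generated by limits of strings that are functions of $(\Theta,W)$, over all small $W$. Let $E_\Theta$ be conditional expectation onto $[\Theta]$. Let $\mathcal O$ be the σ-field obtained when $\Theta$ is constant.

By the diagonal principle, countably many small variables can be combined into one. Hence each bounded $[\Theta]$-measurable variable is the limit of a function of $(\Theta,W)$, and

$$E_\Theta R=\lim\,(\mathbb E[R_i\mid\Theta,W])_i$$

for every small $W$ that determines a suitable fixed one. By Fano's inequality, a finite-valued string with $[\Theta]$-measurable limit has $H(R\mid\Theta)=o(n)$.

### A.2 COMPARISON WITH THE MODELS

The *chain* of a pair starts at its first variable and alternately samples one variable given the other. Its length $l$ will always be even.

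**Lemma 5.** *Suppose $\mathrm{KL}(\pi\|N)\le L$.*

*(a) If $\Theta$ and $\Theta'$ are independent given $\Gamma$ under $N$, then $I_\pi(\Theta;\Theta'\mid\Gamma)\le L$.*

*(b) Suppose that, under $N$, the information density of $(\Theta,\Theta')$ is a sum of at most $n$ independent information densities $\iota_i$ with $\mathbb Ee^{\iota_i}\le C$. Then $|I_\pi(\Theta;\Theta')-I_N(\Theta;\Theta')|=O(L+\sqrt{nL})$.*

*(c) If $\pi$ and $N$ are laws of pairs, their chains of length $l$ have divergence at most $lL$.*

*Proof.* Conditional mutual information is the least divergence from a conditionally independent law, which gives (a). Part (c) is the chain rule.

In (b), $I_\pi-\mathbb E_\pi\sum\iota_i$ is the joint divergence minus the two marginal divergences, so it is $O(L)$. Since also $\mathbb E_Ne^{-\iota_i}\le1$, we have $\log\mathbb E_Ne^{t(\iota_i-\mathbb E\iota_i)}=O(t^2)$ for $|t|\le1/2$. The Donsker–Varadhan inequality gives $|(\mathbb E_\pi-\mathbb E_N)\sum\iota_i|\le L/t+O(nt)$ for $0<t\le1/2$. Optimize over $t$. ∎

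Conditioning $\mu$ on $W$ raises its mean divergence from any law by $I(W;A,B)$. So the lemma applies conditionally on any small $W$, with errors $o(n)$, for both $M$ and $M_h$. By (R1) and data processing, (b) covers coordinatewise functions of the latents under $M$ and its chain.

Divergence from a product law is at least the sum of the marginal divergences. Combined with Pinsker's inequality, this gives the following fact.

**(S)** Let $W$ be small and $\Xi_i=\xi_i(X_i,W)$. Consider the laws of $(X_i,Y_i)$ given $W$, of $Y_i$ given $(A,W)$, and of $X_i$ given $(\Xi,W)$. On average they are within $o(1)$ in total variation of those prescribed by $P_i$. The same holds with the views exchanged.

### A.3 THE LIMITING COMPONENT

By compactness, $(P_i)$ has a limit $\mathsf P$, which is an $\mathcal O$-measurable random element of $\mathcal P$. Conditional expectations of bounded functions depend continuously on $P$, in $L^1$. Mutual informations are continuous too, because (R1) makes information densities uniformly integrable. Approximating $\mathcal P$ by finite nets shows that averages of these quantities over $i$ converge to their values under $\mathsf P$.

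By (S), the limit of the events $\{(X_i,Y_i)\in F\}$ has probability $\mathsf P(F)$ given $\mathcal O$. These limits are therefore countably additive in $F$, and define a pair $(X,Y)$ with conditional law $\mathsf P$. Put

$$\mathcal X=\sigma(X)\vee\mathcal O,\qquad\mathcal Y=\sigma(Y)\vee\mathcal O.$$

Again by (S), $E_A:L^2(\mathcal Y)\to L^2(\mathcal X)$ and $E_B:L^2(\mathcal X)\to L^2(\mathcal Y)$ are the conditional expectation operators of $\mathsf P$.

For $P\in\mathcal P$, let $\lambda_a\le\rho$ be the nontrivial singular values of this operator, with orthonormal singular functions $\psi_a$ of the first variable. Condition (R1) gives $\sum_a\lambda_a^2\psi_a(x)^2\le C$. The two ends of the chain have the following density relative to their marginals:

$$p^{(l)}(x,x')=1+\sum_a\lambda_a^l\psi_a(x)\psi_a(x').\tag{6}$$

Any subsum with all $\lambda_a\le\theta$ is bounded by $C\theta^{l-2}$. Let $A'$ be the end of the chain of $(A,B)$, run conditionally on a small $W$. Lemma 5 yields

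$$I(A;A'\mid W)\le O(\rho^{2l})\,n+o(n).\tag{7}$$

## B FROM SMALL INFORMATION TO INDEPENDENCE

**Lemma 6.** *Let $R$ be a finite-valued string, $\Gamma$ a variable and $\eta>0$. There are a constant $C_\eta$ and a string $\hat R$, a function of $(R,\Gamma)$, such that $\|\hat R-E_\Gamma R\|\le\eta$ and*

$$\Big|\frac1n\sum_i\mathbb E(R_i-\hat R_i)G_i\Big|\le C_\eta\sqrt{I(R;\Theta\mid\Gamma)/n}.\tag{8}$$

*Here $\Theta$ is any variable, possibly on an extension of the sample space, and $G$ is any string bounded by $1$ that is a function of $(\Gamma,\Theta)$.*

*Proof.* Order $[n]$ and cut it into $k$ runs of length at most $\lceil n/k\rceil$. Let $\mathrm{pre}(i)$ be the predecessors of $i$ in its run, and put $\hat R_i=\mathbb E[R_i\mid\Gamma,R_{\mathrm{pre}(i)}]$. The chain rule within each run gives

$$\sum_iI(R_i;\Theta\mid\Gamma,R_{\mathrm{pre}(i)})\le kI(R;\Theta\mid\Gamma).$$

Pinsker's inequality now gives (8). Taking $\Theta$ small shows that $E_\Gamma\hat R=E_\Gamma R$. It remains to arrange that $\|\hat R\|^2\le\|E_\Gamma R\|^2+\eta^2$. Let

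$$a_k=\lim\max_{|S|\le n/k}\frac1n\sum_i\mathbb E\big(\mathbb E[R_i\mid\Gamma,R_S]^2\big).$$

If $k$ grows along the sequence, $R_S$ is small. The diagonal principle therefore gives $\lim_k a_k\le\|E_\Gamma R\|^2$.

Under a uniformly random order, each predecessor set has size less than $n/k$, and the next index is uniform outside it. Some order thus has $\|\hat R\|^2\le a_k/(1-1/k)$. Take $k$ large. ∎

**Corollary 7.** *If $I(\Theta;\Theta'\mid\Gamma)=o(n)$, then $[\Theta,\Gamma]$ and $[\Theta',\Gamma]$ are independent given $[\Gamma]$.*

*Proof.* Let $R$ be a finite-valued function of $(\Theta,\Gamma,W)$, and let $G$ be a function of $(\Theta',\Gamma,W)$. Then $I(R;\Theta',W\mid\Gamma)=o(n)$. Apply (8) and let $\eta\to0$ to get $\langle R,G\rangle=\langle E_\Gamma R,G\rangle$. ∎

By Lemma 5(a), *every conditional independence of $M$ or of $M_h$ therefore holds exactly between the corresponding σ-fields*. We use this repeatedly below.

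## C TWO LEARNED COMPONENTS

Divide the learned components into any two groups, written $(U_1,V_1)$ and $(U_2,V_2)$ in this appendix. A variable is *measurable on* a set $G$ if its bounded functions, multiplied by $1_G$, are measurable.

**Proposition 8.** *There is $G\in\mathcal O$ on which $X$ is $[U_1]$-measurable and $Y$ is $[V_1]$-measurable. On its complement, the same holds with index $2$.*

### C.1 THE PART THAT SPLITS

For $s=1,2$, put $\mathcal X_s=\mathcal X\cap[U_s]$ and $\mathcal Y_s=\mathcal Y\cap[V_s]$. Let $\bar{\mathcal X}=\mathcal X_1\vee\mathcal X_2$ and $\bar{\mathcal Y}=\mathcal Y_1\vee\mathcal Y_2$.

These σ-fields are countably generated over $\mathcal O$, by the projections onto them of a countable generating algebra for $X$ or $Y$. Choose indicator generators. They are Borel functions of $(X,o)$ or $(Y,o)$, for a single standard Borel, $\mathcal O$-measurable parameter $o$ that also determines $\mathsf P$. We may thus argue conditionally on $o$.

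It suffices to prove that $\bar{\mathcal X}=\mathcal X$. Indeed, symmetry then gives $\bar{\mathcal Y}=\mathcal Y$. Since $[U_1,V_1]$ and $[U_2,V_2]$ are independent given $\mathcal O$, we obtain a factorization of $\mathsf P$ for almost every $o$. By primality one factor is trivial. Let $G$ be the event that it is the second.

The independences of $M_h$ show that $E_B$ maps $L^2[U_s]$ into $L^2[V_s]$. They also give $E_B(g_1g_2)=E_Bg_1\,E_Bg_2$ for bounded $[U_s]$-measurable $g_s$. Hence $E_B$ maps $L^2(\bar{\mathcal X})$ into $L^2(\bar{\mathcal Y})$, and likewise $E_A$ maps back. We may therefore choose each $\psi_a$ in (6) to be either in $L^2(\bar{\mathcal X})$ or orthogonal to it.

Let $\lambda=\lambda(o)$ be the largest singular value of the second kind, or zero if there is none. If $\lambda=0$ almost surely, (R3) gives $\bar{\mathcal X}=\mathcal X$. Suppose instead that $\theta=\operatorname{ess\,sup}\lambda>0$, and let $O=\{\lambda>\theta\sqrt\rho\}$.

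On $O$, let $\mathbf e=\mathbf e(X,o)$ list an orthonormal basis of the singular functions of value $\lambda$ that are orthogonal to $\bar{\mathcal X}$. Gram–Schmidt gives a measurable choice. By (R1), both the length of the list and $|\mathbf e|$ are bounded. Pad the list with zeros, and set $\mathbf e=0$ outside $O$. We will reach a contradiction by showing that its first entry $e$ is $\bar{\mathcal X}$-measurable.

Represent $\mathbf e$ and all generators by coordinatewise functions of $(X_i,W_0)$ or $(Y_i,W_0)$, with $W_0$ small. To do so, approximate them by finite sums of products of a function of the latent and a function of $o$, and diagonalize. From now on every small $W$ includes $W_0$.

Let $\Xi^s$ collect the first $r$ generators of $\mathcal X_s$. Write $\Xi=(\Xi^1,\Xi^2)$, with coordinates $\Xi_i=\xi_i(X_i)$, suppressing $W_0$. Define $\Upsilon$ in the same way from $\mathcal Y_1,\mathcal Y_2$. Let $\bar p_i^{(l)}(x,x')$ be the conditional mean of $p_i^{(l)}(x,\cdot)$ given $\xi_i(x')$, and put $\Delta_i=p_i^{(l)}-\bar p_i^{(l)}$. Write $I_i$ for information under $P_i$, averaged over $W_0$.

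Letting $r$ grow slowly, we obtain:

- **(Q1)** $H(\Xi^s\mid U_s)=o(n)$ for $s=1,2$.
- **(Q2)** $\sum_i\big[I_i(\Xi_i;Y_i\mid\Upsilon_i)+I_i(\Upsilon_i;X_i\mid\Xi_i)\big]=o(n)$.
- **(Q3)** For every $l$, the limit of $\Delta_i$, at two independent arguments, is the part of (6) orthogonal to $\bar{\mathcal X}$.
- **(Q4)** $E_\Xi\mathbf e=0$.

For fixed $r$, (Q1) is Fano's inequality. The errors in (Q2) and (Q3) tend to zero as $r\to\infty$, by martingale convergence and the invariance of $\bar{\mathcal X},\bar{\mathcal Y}$. By (S), $E_\Xi\mathbf e$ is the limit of $\mathbb E_{P_i}[\mathbf e_i\mid\Xi_i]$, which vanishes for each fixed $r$. The diagonal principle gives all four statements together.

### C.2 ADDITIVITY ACROSS THE LEARNED GROUPS

Put $\mathbf e_s=E_{U_s}\mathbf e$. We prove that

$$\mathbf e=\mathbf e_1+\mathbf e_2.\tag{9}$$

Choose a small $W$ that represents $o$ and attains both conditional expectations. Condition on $W$ throughout this step. Run the chain from $A$ to $A'$ for a large fixed $l$, and let $X'$ be the latents of $A'$.

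Under the chain of $M_h$, the variables $A,A'$ are independent given $U$, and $U_1,U_2$ are independent given $A'$. Under the chain of $M$, the variables $A,A'$ are independent given $X'$. Lemma 5 gives

$$I(A;X')\le I(U_1;X')+I(U_2;X')+o(n).$$

Take a $W$-measurable set $F\subset[n]$. Put $Z_i=\xi_i(X_i')$ for $i\in F$, and $Z_i=X_i'$ otherwise. Since $I(U_1;U_2)=o(n)$, we have $\sum_sI(U_s;Z)\le I(A;Z)+o(n)$. Subtracting,

$$I(A;X'\mid Z)\le\sum_sI(U_s;X'\mid Z)+o(n).\tag{10}$$

We now evaluate these terms. Let $r_i$ be the model law of $X_i'$ given $Z_i$. The model law of $X_i'$ given $(A,Z,X'_{<i})$ is $\kappa_ir_i$, where

$$\kappa_i=1+\Delta_i(X_i,\cdot)/\bar p_i^{(l)}(X_i,\cdot)$$

for $i\in F$, and $\kappa_i=1$ otherwise. By (6), both $\kappa_i$ and $\bar p_i^{(l)}$ are uniformly $1+O(\rho^l)$.

For $\Theta\in\{A,U_1,U_2\}$, let $\pi_i$ be the actual law of $X'_i$ given $(\Theta,Z,X'_{<i})$. Let $\bar\kappa_i$ be the conditional mean of $\kappa_i$ given the same variables. The chain rule, convexity and Lemma 5(c) give

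$$I(\Theta;X'\mid Z)=\sum_i\mathbb E\,\mathrm{KL}(\pi_i\|r_i)+o(n),\qquad\sum_i\mathbb E\,\mathrm{KL}(\pi_i\|\bar\kappa_ir_i)=o(n).$$

The two divergences differ by $\int\log\bar\kappa_i\,d\pi_i$. Since $\log\bar\kappa_i$ is bounded, Pinsker's inequality lets us replace $\pi_i$ by $\bar\kappa_ir_i$ in this integral. Expanding the logarithm,

$$I(\Theta;X'\mid Z)=\big(\tfrac12+O(\rho^l)\big)\sum_{i\in F}\mathbb E\int(\bar\kappa_i-1)^2dr_i+o(n).$$

Using fresh randomness, draw each $X_i''$ from the first marginal of $P_i$, conditioned on $\xi_i(X_i'')=\xi_i(X_i')$. On the extended limit space, let $\Delta$ be the limit of $\Delta_i(X_i,X_i'')$. Let $\mathcal G_s$ be generated by the strings that are functions of $(U_s,W,X',X'')$. By Jensen's inequality, (10) implies

$$(1-O(\rho^l))\,\mathbb E[1_F\Delta^2]\le\sum_s\mathbb E\big[1_F\,\mathbb E[\Delta\mid\mathcal G_s]^2\big].\tag{11}$$

Because $F$ is arbitrary, we may replace $1_F$ by the bounded weight $1_O\lambda^{-2l}$. As $l\to\infty$, we have three facts.

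1. The law of $X_i''$ given $(A,W)$ is on average within $o(1)$ of its model law. That law has density $1+O(\rho^l)$ relative to the first marginal of $P_i$. Hence $\|\mathbf v\cdot\mathbf e(X'')\|\to\|\mathbf v\|$ for $\mathbf v\in\{\mathbf e(X),\mathbf e_1,\mathbf e_2\}$.
2. By (Q3), (6) and dominated convergence in $o$, we have $\|1_O\lambda^{-l}\Delta-\mathbf e(X)\cdot\mathbf e(X'')\|\to0$.
3. Apply Lemma 6 to finite-valued approximations of $\mathbf e$, with $\Gamma=U_s$, and use (7). This gives $\limsup_l\|\mathbb E[\mathbf e\mid\mathcal G_s]\|\le\|\mathbf e_s\|$. Since $\mathbf e_s$ is a further conditional expectation, $\|\mathbb E[\mathbf e\mid\mathcal G_s]-\mathbf e_s\|\to0$.

Thus (11) gives $\|\mathbf e\|^2\le\|\mathbf e_1\|^2+\|\mathbf e_2\|^2$. Given $\mathcal O$, the vectors $\mathbf e_1,\mathbf e_2$ are centered and independent. Therefore

$$\|\mathbf e-\mathbf e_1-\mathbf e_2\|^2=\|\mathbf e\|^2-\|\mathbf e_1\|^2-\|\mathbf e_2\|^2\le0,$$

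which proves (9). For the first entries we write $e=e_1+e_2$.

### C.3 ADDITIVITY ACROSS THE SOURCES

Fix any sequence of deterministic sets $T\subset[n]$.

**Lemma 9.** *Let $\Gamma$ be $X_{T^c}$ or $Y_{T^c}$, and let $g\in L^2[X_T,\Gamma]$. If $E_{\Xi_T,\Gamma}\,g=0$, then $\|E_{Y_T,\Gamma}\,g\|\le\theta\|g\|$. If $E_\Gamma g=0$, then $\|E_{Y_T,\Gamma}\,g\|\le\rho\|g\|$.*

*Proof.* Let $\mathsf S_T=E_{X_T,\Gamma}E_{Y_T,\Gamma}E_{X_T,\Gamma}$. Take a finite-valued $[X_T,\Gamma]$-measurable string $R$. Apply Lemma 6 with conditioning variable $(\Xi_T,\Gamma)$, and put $d=R-\hat R$.

For fixed $l$, choose a small $W$ that represents $d$ and attains all the conditional expectations in $\mathsf S_T^{l/2}d$. Run the chain of the pair $((X_T,\Gamma),(Y_T,\Gamma))$ given $W$, ending at $(X'_T,\Gamma)$. Then $\langle d,\mathsf S_T^{l/2}d\rangle$ is the limiting mean product of $d$ at the two ends.

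By Lemma 5, reversibility, the inequality $\mathrm{KL}\le\chi^2$ and (Q3),

$$I(X_T;X_T'\mid\Xi_T,\Gamma,W)\le\sum_{i\in T}I_i(X_i;X_i'\mid\Xi_i)+o(n)\le O(\theta^{2l})\,n+o(n).$$

So (8) gives $\langle d,\mathsf S_T^{l/2}d\rangle=O(\theta^l)$, with a constant independent of $l$. Hence $d$ lies in the spectral subspace of $\mathsf S_T$ for $[0,\theta^2]$. This subspace is closed. Letting $\eta\to0$ and then $R\to g$ proves the first claim. The second follows in the same way, omitting $\Xi$ and using (6). ∎

Let $\mathsf S=E_AE_BE_A$. It is self-adjoint and preserves $L^2[U_1]$, so it commutes with $E_{U_1}$. Thus $\mathsf Se_1=\lambda^2e_1$.

By (Q1), $I(U_1;U_2\mid\Xi)=o(n)$. Corollary 7 gives $\langle E_\Xi e_1,E_\Xi e_2\rangle=\langle e_1,e_2\rangle=0$. These two projections sum to zero by (Q4), so

$$E_\Xi e_1=0.\tag{12}$$

Consider the four projections

$$E_{X_T},\qquad E_{X_{T^c}},\qquad E_{\Xi_T,X_{T^c}},\qquad E_{X_T,\Xi_{T^c}}.$$

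They commute, by the independences of $M$. The first two multiply to the projection onto $\mathcal O$, and the last two multiply to $E_\Xi$.

Each of them also commutes with $\mathsf S$. Indeed, let $\Theta$ be its conditioning variable, and form $\Theta'$ by replacing $X,\Xi$ with $Y,\Upsilon$. Lemma 5(b) and (Q2) give $I(\Theta;B\mid\Theta')+I(\Theta';A\mid\Theta)=o(n)$. By Corollary 7, $\mathsf S$ preserves $L^2[\Theta]$.

Put

$$u=(1-E_{X_T})(1-E_{X_{T^c}})e_1,\qquad g=(1-E_{\Xi_T,X_{T^c}})u.$$

Then $\mathsf Sg=\lambda^2g$, and $g$ vanishes outside $O$. Therefore $\|E_Bg\|\ge\theta\sqrt\rho\,\|g\|$. Also $g$ is $[X]$-measurable, since $E_AE_B=E_XE_B$.

For an upper bound, pass to the other view in two stages. Let $g'=E_{Y_T,X_{T^c}}\,g$. Lemma 9 gives $\|g'\|\le\theta\|g\|$. The independences of $M$ give $E_{Y_T}g'=E_{Y_T}E_{X_T}g=0$ and $E_Bg=E_Yg'$. Applying Lemma 9 to $T^c$ yields $\|E_Bg\|\le\rho\theta\|g\|$. Since $\rho<\sqrt\rho$, we conclude that $g=0$.

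Thus $u$ is fixed by $E_{\Xi_T,X_{T^c}}$, and symmetrically by $E_{X_T,\Xi_{T^c}}$. By (12), $u=E_\Xi u=0$. In other words,

$$e_1=E_{X_T}e_1+E_{X_{T^c}}e_1.\tag{13}$$

### C.4 REMOVING THE OTHER SOURCES

Work on the event $\{i\in T\}\in\mathcal O$, where $e$ is $[X_T]$-measurable. Write (13) as $e_1=b+w$, so that $e_2=(e-b)-w$. Given $\mathcal O$, the variable $w$ is independent of $(b,e-b)$, and $e_1$ is independent of $e_2$.

All these variables are bounded. Let $\sup$ and $\inf$ denote essential bounds given $\mathcal O$. Suprema add over independent summands, so

$$\sup e=\sup e_1+\sup e_2=\sup b+\sup(e-b)+\sup w-\inf w\ \ge\ \sup e+\sup w-\inf w.$$

Hence $w$ is constant given $\mathcal O$. It is centered, so it is zero. We have shown that $1_Te_1$ is $[X_T]$-measurable for every sequence $T$.

### C.5 REDUCTION TO ONE COORDINATE

Let $\zeta$ be a finite-valued function of $(e_1,X)$, represented by a string that is a function of $A$ and a small variable. By C.4, $H(\zeta_T\mid X_T)=o(n)$ for every sequence $T$. Since $I(X_T;X_{T^c})=o(n)$, choosing the worst $T$ gives

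$$\gamma:=\max_TI(\zeta_T;\zeta_{T^c})=o(n).$$

Order the coordinates at random. Let $H_t$ be the mean entropy of coordinate $t+1$ of $\zeta$ given the first $t$. This is nonincreasing in $t$, and the chain rule gives

$$r(H_{r-1}-H_{n-r})\le\gamma,\qquad H(\zeta)\ge(n-r+1)H_{n-r}.$$

Take $r=\lfloor\sqrt{n\gamma}\rfloor+1$. Any $r-1$ coordinates of $\zeta$ form a small variable. Hence $\lim H(\zeta)/n\ge\mathsf H(\zeta\mid\mathcal O)$.

For a finite-valued $[B]$-measurable string $\zeta'$, subadditivity gives $\lim H(\zeta\mid\zeta')/n\le\mathsf H(\zeta\mid\zeta',\mathcal O)$. Subtracting and using Lemma 5(b),

$$\mathsf I(\zeta;\zeta'\mid\mathcal O)\le\lim I(A;B)/n=\mathsf I(X;Y\mid\mathcal O)<\infty.$$

Taking suprema over $\zeta$ and $\zeta'$ shows that $(e_1,X)$ carries no more information about $[B]$, given $\mathcal O$, than $X$ does. So $e_1$ is independent of $[B]$ given $\mathcal X$. With $g=1_O\lambda^{-2}E_Be_1$, we obtain

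$$e_1=E_Ag=\mathbb E[g\mid\mathcal X,e_1]=\mathbb E[g\mid\mathcal X].$$

Thus $e_1$ is $\mathcal X_1$-measurable, and $e_2=e-e_1$ is $\mathcal X_2$-measurable. The nonzero function $e$ is then both $\bar{\mathcal X}$-measurable and orthogonal to $\bar{\mathcal X}$. This contradiction proves Proposition 8. ∎

## D PROOF OF THEOREM 1

No marginal of a law in $\mathcal P$ is constant. By compactness, we may refine $q$ so that each of its values has probability at most $1-c$ under every such marginal, for some $c>0$. Put $R_i=q(X_i)$ and $R_i'=q(Y_i)$. Probabilities below include a uniform choice of $i$.

### D.1 RANDOM GROUPS

Fix $K\ge3$. For any sequence of partitions $\mathbf S=(S_1,\dots,S_K)$ of $[m]$, Proposition 8 gives sets $G_k\in\mathcal O$. On $G_k$, the strings $R,R'$ are measurable for $[U_{S_k}],[V_{S_k}]$ respectively. Outside $G_k$, they are measurable for the complementary groups. There they are independent of $[U_{S_k},V_{S_k}]$ given $\mathcal O$.

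The sets $G_k$ partition the limit space. Indeed, the independences of $M_h$ give $E_{U_S}E_{U_{S'}}=E_{U_{S\cap S'}}$. On an overlap of two sets $G_k$, or outside their union, $R$ would therefore be $\mathcal O$-measurable. This contradicts the choice of $q$.

For each partition choose a discrete $W_{\mathbf S}$, and labels $k(i)$ determined by it. Choose them to nearly minimize $H(W_{\mathbf S})/n$ plus the error in decoding $R_i,R_i'$ from group $S_{k(i)}$ of the respective view and $W_{\mathbf S}$. By considering the worst sequence of partitions, we see that this sum is at most some $\tau\to0$, uniformly in $\mathbf S$. Along any sequence of partitions, the labels define the sets $G_k$.

Now assign each $j$ to a group uniformly and independently, and let $k$ be uniform on $[K]$. Starting from $\Pi=\emptyset$, add an index $i$ to $\Pi$ whenever

$$I(R_i;W_{\mathbf S}\mid\mathbf S,k,U_{S_k},R_\Pi)>\sqrt\tau.$$

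By the chain rule this stops with $|\Pi|\le\sqrt\tau\,n$, so $R_\Pi$ is small. By Pinsker's inequality, $W_{\mathbf S}$ can then be dropped from the conditioning.

Consequently, the law of $R_i$ given $(U_{S_k},R_\Pi)$ is asymptotically a point mass at the true value when $k=k(i)$. Otherwise it is asymptotically the model marginal. Construct $\Pi'$ in the same way for the second view.

Let $\chi_i(S)$ indicate that the law of $R_i$ given $(U_S,R_\Pi)$ has an atom larger than $1-c/2$. The function $\chi_i$ is determined by $A$. Define $\chi_i'$ from $B$ likewise. With probability tending to one,

$$\chi_i(S_k)=\chi_i'(S_k)=1\{k=k(i)\}\quad\text{for all }k.\tag{14}$$

### D.2 THE ASSIGNMENT

We use the biased Friedgut–Kalai–Naor theorem [4, 13]. Fix $t\in(0,1)$ and give $\{0,1\}^m$ the $t$-biased product measure. If a Boolean function has Fourier weight at most $\eta$ above degree one, then it agrees with a function of at most one coordinate outside an exceptional set. The probability of that set tends to zero with $\eta$, uniformly in $m$.

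Take $t=1/K$ and $\beta=1/(K-1)$. For all but an $o(1)$ fraction of pairs $(A,i)$, (14) shows that $\chi_i$ has mean $t+o(1)$. It also shows that $\chi_i(S_1)$ and $\chi_i(S_2)$ have covariance $-t^2+o(1)$.

Membership in $S_1$ and membership in $S_2$ have correlation $-\beta$. If $w_d$ is the Fourier weight of $\chi_i$ at degree $d$, we therefore have

$$\sum_{d\ge1}w_d=t(1-t)+o(1),\qquad\sum_{d\ge1}(-\beta)^dw_d=-t^2+o(1).$$

Add $\beta$ times the first equation to the second. This gives $(\beta-\beta^3)\sum_{d\ge2}w_d=o(1)$. Since its mean tends to $t<1/2$, the function $\chi_i$ is close to $S\mapsto1\{j\in S\}$ for some $j$.

Let $J_A(i)$ be the best such $j$, and define $J_B(i)$ from $\chi_i'$. These are functions of $A$ and of $B$ respectively. By (14),

$$\Pr[J_A(i)\ne J_B(i)]\to0.\tag{15}$$

Let $S=S_1$. Given $A$, the set $S\cup\{J_A(i)\}$ has the law of $S$ conditioned on an event of probability $t$, namely $J_A(i)\in S$. So the most likely value of $R_i$, computed from this group of components and $R_\Pi$, is correct with probability tending to one. The same holds in the second view.

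### D.3 THE SIDE INFORMATION

Run a fresh chain of $\mu$, of length $l$, from $A$ to $A'$, and put $J=J_{A'}$. Applying (15) at each step shows that $J(i)=J_A(i)=J_B(i)$ with probability tending to one. By (7),

$$I(J;A,B)\le O(\rho^{2l})\,n+o(n).$$

Using fresh randomness, draw $\tilde U$ from the conditional law of $U_S$ given $(S,J,U_{S^c},R)$. On the event $J(i)\notin S$, replacing $U_S$ by $\tilde U$ does not change the success probability of the decoder. So $R_i$ can be decoded from $U_{J(i)}$ and $(S,J,R_\Pi,\tilde U)$, with error at most $1/K+o(1)$. Moreover,

$$I(\tilde U;A,B\mid S,J)\le I(U_S;U_{S^c}\mid S)+I(J;A)+H(R\mid S,U_{S^c}).$$

The first term is $o(n)$. The last is $O(n/K)+o(n)$, because $(U_{S^c},W_{\mathbf S})$ decodes the coordinates with $k(i)\ne1$.

Draw $\tilde V$ similarly and independently, and set $W=(S,J,R_\Pi,R'_{\Pi'},\tilde U,\tilde V)$. Then

$$I(W;A,B)\le O(K^{-1}+\rho^{2l})\,n+o(n),$$

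and the error in (4) is at most $2/K+o(1)$. For large fixed $K$ and $l$, some member of the sequence satisfies the conclusion. No sequence of counterexamples can therefore exist. ∎

## E PROOF OF THEOREM 2

The maximal correlation of a product of independent pairs is the largest of their maximal correlations [22]. Since $\mu=M$, that of $(A,B)$ is at most $\rho$, even after each view is given private randomness. For Hilbert-valued functions of the two sides, this implies

$$(1-\rho^2)\,\mathbb E\|\Phi(A)-\mathbb E\Phi\|^2\le\mathbb E\|\Phi(A)-\Psi(B)\|^2.\tag{16}$$

Apply (16) to the unit vectors indexed by $J_A(i)$ and $J_B(i)$. By (15), we may take $J$ deterministic in D.3. Fix a good value of $S$ by Markov's inequality. Then let $K$ grow slowly, and let the quantizer run slowly through a refining sequence that generates the Borel sets.

We obtain $W=(W_A,W_B)$ with $I(W;A,B)=o(n)$, where each part is generated from its own view and private randomness. Every fixed bounded function of $X_i$ is approximated in mean square by a bounded function of $(U_{J(i)},W_A)$. The same holds for $Y_i$.

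### E.1 THE INFORMATION BALANCE

Let $T_j=J^{-1}(j)$. By Dini's theorem, a fixed quantizer retains all but $\eta$ of $I(P)$, uniformly on $\mathcal P$. Use it to define $R,R'$.

Data processing and Fano's inequality give $I(U_j;V_j\mid W)\ge I(R_{T_j};R'_{T_j}\mid W)$, up to errors whose sum is $o(n)$. Removing $W$ costs $o(n)$ in total, because

$$\sum_jI(U_j,V_j;W)\le I(A,B;W)+\mathcal L,\qquad\sum_jI(R_{T_j};W)\le I(A;W).$$

Letting $\eta\to0$, we get

$$\sum_j\Big(\sum_{i\in T_j}I(P_i)-I(U_j;V_j)\Big)_+=o(n).$$

Equations (2) and (3) also give $\sum_jI(U_j;V_j)\le I(A;B)+\mathcal L=\sum_iI(P_i)+o(n)$. Together these prove (5).

A group with $|T_j|\ge2$ contributes at least $|T_j|(I_{\min}-I_{\max}/2)$ to (5), which gives the last claim of the theorem. In general, groups larger than $2I_{\max}/I_{\min}$ contain $o(n)$ sources in total. We discard those groups.

### E.2 REMOVING THE SIDE INFORMATION

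Fix a bounded function $g$. Put $a_i(x)=\mathbb E_{P_i}[g(Y_i)\mid X_i=x]$ and $j=J(i)$. Write $\approx$ for mean square error $o(1)$, averaged over $i$. By compactness of $\mathcal P$, there are uniformly bounded functions with

$$a_i(X_i)\approx\phi_i(U_j,W_A),\qquad g(Y_i)\approx\psi_i(V_j,W_B).$$

Condition the second relation on $(A,W)$. The argument for (S) applies to both $M$ and $M_h$, because each $j$ now occurs a bounded number of times. It gives

$$a_i(X_i)\approx\tilde\psi_i(U_j,W_B),\qquad\tilde\psi_i(u,w)=\int\psi_i(v,w)\,Q_j(dv\mid u).$$

It also shows that $U_j$ is asymptotically independent of $W$. Thus $\phi_i(\cdot,W_A)$ and $\tilde\psi_i(\cdot,W_B)$ are close as random elements of $L^2$ of the law of $U_j$. By (16), the first is close to its mean $\bar\phi_i$. Hence $a_i(X_i)\approx\bar\phi_i(U_j)$, with no side information.

For each $P$, condition (R3) says that the functions $\mathbb E_P[g(Y)\mid X]$ generate $\sigma(X)$. So the indicators of the values of $q(X)$ can be approximated in $L^2$ by bounded Lipschitz functions of finitely many of them. Such an approximation persists in a total variation neighborhood of $P$, and finitely many neighborhoods cover $\mathcal P$.

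Substituting the functions $\bar\phi_i$ into these approximations decodes $q(X_i)$ from $U_{J(i)}$ with arbitrarily small limiting error. The second view is symmetric. ∎

## F PROOFS OF COROLLARY 3 AND PROPOSITION 4

**Corollary 3.** Suppose that $p>0$. Suppose also that $p(a,b)/p(a',b)$ is strictly monotone in $b$ whenever $a\ne a'$, and symmetrically. For nonconstant marginals this gives (R3).

It also gives primality. A factorization makes $p=p^1p^2$. If $a^1$ is constant, then $p^1=1$, and (R3) makes $b^1$ constant. Otherwise, resample $a^1$ alone to obtain $a\ne a'$ with the same second part. Their likelihood ratio depends only on $b^1$ and determines $b$. Hence $b^2$ is constant, and by (R3) so is $a^2$.

For Gaussian noise, the joint density has the form $\alpha(a)\beta(b)\Lambda(a/\sigma_1^2+b/\sigma_2^2)$. Here $\Lambda$ is the Laplace transform of a nondegenerate measure. Strict convexity of $\log\Lambda$ gives the required monotonicity.

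Joint convexity of $\chi^2$ gives (R1) with $C=e^{4/\sigma_-^2}$. All conditional laws of one variable given the other dominate a common measure, whose mass is at least some $c(\sigma_-)>0$. This bounds the maximal correlation by $\sqrt{1-c(\sigma_-)}$. Weak compactness of the source laws and Gaussian smoothing give compactness in total variation.

The logistic density is strictly log-concave, and its logarithm is Lipschitz. The first property gives monotonicity. The second bounds $p$ above and away from zero, which gives (R1) and (R2). ∎

**Proposition 4.**

1. Use $D$ copies of the non-prime law, and output all $2D$ factors as separate components. Then $\mathcal L=0$. Choose $q$ to reveal a nonconstant bit of each factor in the first view, which is possible by (R3). Under (4), for most $i$ one of these bits is predictable from $W$ and a *different* learned component. In a random order of the components, the predictor comes first with probability $1/2$. The chain rule and Fano's inequality then give $I(W;x_1)\ge cD$, with $c>0$ independent of small $\varepsilon$. This contradicts $I(W;x_1,x_2)\le\varepsilon D$.

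2. Without (R1), take identically distributed Gaussian pairs, and rotate each consecutive two by $45^\circ$ in both views. Without the upper bound in (R2), take $z_1=z_2$ to be uniform bits, and recode consecutive triples by $(a,b,c)\mapsto(a\oplus b,\,b\oplus c,\,a\oplus b\oplus c)$. In both cases $\mathcal L=0$ and the blocks are independent. By the chain rule, $W$ changes the law of most blocks only slightly, so no component of a source's own block decodes it. The random-order argument of part 1 excludes components of other blocks.

3. Let $z_{1i}$ be uniform bits, and let $z_{2i}$ be obtained by independent flips of probability $1/4$. First use two components per view, $z_{k1}$ and $(z_{ki}\oplus z_{k1})_{i\ge2}$. Then $\mu=M$ and $\mathcal L\le2\log2$. Next, condition the data on $z_{11}=z_{21}$, and output $z_{k1}$ and the bits $z_{ki}\oplus z_{k1}$ as $D$ separate components. Then $\mathrm{KL}(\mu\|M)=\log(4/3)$, $\mathcal L=0$ and $I_{\max}=\log2$. In both examples, each $z_{1i}$ with $i\ge2$ is independent of every single learned component of the first view. ∎
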